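# How Large Can the Covariance Correction Be in Inequalities for the Mean Integrated Squared Error of Multivariate Kernel Density Estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ushakov–Ushakov inequality for MISE rests on a lower bound for $\int(f*K_H)^2$ in terms of the covariance matrices of the density and of the scaled nonnegative kernel. We study the best such bound. For every kernel it is at least $\exp(T/32-2)$ times the classical minimum for a single density, where $T\le d/4$ measures the overlap of the two matrices. This exponent has the right order when $T$ is large and the covariance of the scaled kernel does not exceed that of the density. For small bandwidths, large $T$ and kernels with a concentration property, including the usual ones, the exact constant in the exponent is $1/4$. It can be smaller for other kernels. In the isotropic case, the best exponential rate common to all spherical kernels is found for every bandwidth.

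*Key words:* Multivariate kernel estimator, mean integrated squared error, integrated variance, Rényi entropy of a sum, optimal transport

## 1. Introduction

Write $R(g)=\int g^2$. For a $d$-variate kernel estimator with a nonnegative scaled kernel $K_H$, the integrated variance is $[R(K_H)-R(f*K_H)]/n$. The asymptotic error AMISE omits the second term. Ushakov and Ushakov (2009) bounded this term from below using only the covariance matrices $A$ of $f$ and $B$ of $K_H$, and obtained

$$\mathrm{MISE}<\mathrm{AMISE}-\frac{2^{-d/2}C(d)}{n|A+B|^{1/2}},\qquad C(d)=[2^{d-1}\pi^{d/2}(d+2)\Gamma(d/2+1)]^{-1}.\tag{1}$$

Univariate bounds are given by Glad et al. (2007) and Hjort and Ushakov (2026). We ask how far the lower bound for $R(f*K_H)$ can be raised.

One improvement follows from known results. Among all densities with a given covariance matrix, $R$ is minimized by the Epanechnikov density (Costa et al., 2003; Johnson and Vignat, 2007). Applied to $f*K_H$, this replaces the constant in (1) by a larger constant $c_d$. To our knowledge, it is the best bound available for arbitrary $f$ and $K$. Entropy power inequalities for the Rényi entropy $-\log R$, such as that of Bobkov and Chistyakov (2015), estimate $R(f*K_H)$ in the opposite direction.

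The classical bound ignores the fact that $f*K_H$ is a convolution. We show that this fact is worth a factor exponential in $d$ when $A$ and $B$ are comparable, whatever the shapes of $f$ and $K$. Shannon entropy has no such effect, since its maximizer, the normal law, splits in any proportion.

The reason is as follows. If $X+Y$ has nearly minimal $R$, then $\|X+Y\|$ is very unlikely to be small, and $X+Y$ is nearly normal. But near normality allows $X$ and $Y$ to be made negatively correlated at a low cost in mutual information, so $\|X+Y\|$ is small too often. Couplings with an information constraint are studied by Bai et al. (2020), Liu (2023) and Zou et al. (2026). The principle that two large sets cannot be almost orthogonal appears in Chakrabarti and Regev (2012). Here no largeness of either summand is assumed.

Section 2 treats arbitrary kernels. Section 3 gives exact exponents for two classes of kernels. Section 4 shows that these exponents do not extend to all kernels.

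## 2. Main result

Let $\xi_1,\dots,\xi_n$ be a sample from a density $f$ on $R^d$, and let

$$f_n(x)=\frac1n\sum_{j=1}^nK_H(x-\xi_j),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x),$$

where $H$ is positive definite and $|H|$ is its determinant. Two conditions are assumed throughout.

(i) The density $f$ has finite second moments and square integrable second derivatives.

(ii) The kernel $K$ is a symmetric, square integrable probability density with finite covariance matrix $\Sigma_K$.

Let $A$ be the covariance matrix of $f$, and put $B=H^{1/2}\Sigma_KH^{1/2}$. With $D^2f$ denoting the Hessian,

$$\mathrm{AMISE}=\frac14\int\mathrm{tr}^2(B\,D^2f)+\frac{R(K)}{n|H|^{1/2}}.$$

The integrated squared bias is at most the first summand (Ushakov and Ushakov, 2009, proof of Theorem 1). Hence

$$\mathrm{MISE}\le\mathrm{AMISE}-R(f*K_H)/n.\tag{2}$$

Let $\omega_d$ be the volume of the unit ball, and put

$$c_d=\frac{2(d+2)}{\omega_d(d+4)^{d/2+1}},\qquad q_d(x)=\frac{c_d}4\,(d+4-\|x\|^2)_+ .$$

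Then $q_d$ is the Epanechnikov density with covariance matrix $I_d$, and $R(q_d)=c_d$. Define $\Delta=\Delta(A,K,H)$ by

$$\inf_fR(f*K_H)=\frac{c_d\,e^{\Delta}}{|A+B|^{1/2}},\tag{3}$$

where $f$ runs over the densities satisfying (i) with covariance matrix $A$. Thus (3), divided by $n$, is the largest correction to the integrated variance that is valid for all these densities.

The infimum is unchanged if all square integrable densities with covariance matrix $A$ are admitted. Indeed, if $N$ is standard normal and independent of $X$, the density of $\sqrt{1-s}\,X+\sqrt s\,A^{1/2}N$ satisfies (i) and tends in $L_2$ to that of $X$ as $s\to0$.

Let $\lambda_1,\dots,\lambda_d\in(0,1)$ be the eigenvalues of $(A+B)^{-1}B$, and put

$$T=\sum_{j=1}^d\lambda_j(1-\lambda_j).$$

**Theorem 1.** *Assume* (i) *and* (ii).

(a) *For all $d$, $A$, $K$ and $H$ we have $\Delta\ge\max\{0,\,T/32-2\}$. Consequently, for all $n$,*

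$$\mathrm{MISE}\le\mathrm{AMISE}-\frac{c_d\max\{1,e^{T/32-2}\}}{n|A+B|^{1/2}}.\tag{4}$$

(b) *If $A-B$ is nonnegative definite, then $\Delta\le3T/2$.*

(c) *Fix $d$, $n$, $A$ and $K$. If $c_d$ is replaced by a larger number, then* (4) *fails for some $f$ and $H$.*

The product of $R$ and the square root of the covariance determinant is affine invariant. We may therefore work in the following *standard position*. The vectors $X$ and $Y$, corresponding to $f$ and $K_H$, are independent and centred. Their covariance matrices satisfy $A+B=I_d$, so that $T=\mathrm{tr}AB$. The sum $S=X+Y$ has density $p$, and $\delta$ is defined by $R(p)=c_de^\delta$.

For random vectors put $\langle U,V\rangle=\mathrm E\,U^TV$ and $\|U\|_2^2=\langle U,U\rangle$. Let $W$ be the quadratic Wasserstein distance, and let $w$ be the distance from the law of $S$ to the standard normal law. For a coupling $(X',Y')$ of the laws of $X$ and $Y$, write

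$$\kappa=-\langle X',Y'\rangle,\qquad J=I(X';Y'),$$

where $I$ is mutual information. We shall use the Donsker–Varadhan inequality $\mathrm E\,g(X',Y')\le J+\log\mathrm E\,e^{g(X,Y)}$.

**Lemma 1.** *In the standard position, $\delta\ge0$ and*

$$w\le\sqrt{2\delta}+1.\tag{5}$$

*Moreover, every coupling satisfies*

$$\delta\ge\kappa-3J-1.3,\qquad\delta\ge\kappa-2J-2\sqrt{2J}.\tag{6}$$

**Proof.** For (5) we follow the transport method of Cordero-Erausquin (2002). Let $\eta$ have density $q_d$. There is a convex function $\Phi$ such that $\nabla\Phi(\eta)$ has density $p$, and $q_d=p(\nabla\Phi)\,|D^2\Phi|$ almost everywhere on the support of $q_d$ (McCann, 1997). Here $D^2\Phi$ is the Hessian defined almost everywhere, and its trace is dominated by the distributional Laplacian. Since $|D^2\Phi|\le\exp(\mathrm{tr}D^2\Phi-d)$, Jensen's inequality gives

$$e^\delta=\int\frac{q_d^2}{c_d\,|D^2\Phi|}\ge\exp\Big(d-\int\frac{q_d^2}{c_d}\,\mathrm{tr}D^2\Phi\Big).$$

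Integrating by parts against $(q_d-s)_+^2$ and letting $s\downarrow0$, we get

$$\int\frac{q_d^2}{c_d}\,\mathrm{tr}D^2\Phi\le\int q_d(x)\,x^T\nabla\Phi(x)\,dx .$$

Hence $\delta\ge d-\langle\eta,\nabla\Phi(\eta)\rangle=\frac12\|\eta-\nabla\Phi(\eta)\|_2^2\ge0$.

The vector $\eta$ is distributed as the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt{d+4}$ in $R^{d+4}$. So $\chi\eta/\sqrt{d+4}$ is standard normal, where $\chi$ is an independent chi variable with $d+4$ degrees of freedom. Since $\mathrm{Var}\,\chi\le1$,

$$\Big\|\eta-\frac{\chi\eta}{\sqrt{d+4}}\Big\|_2^2\le2d\Big(1-\sqrt{1-\tfrac1{d+4}}\Big)\le\frac{2d}{2d+7}<1 .$$

The triangle inequality gives (5).

For $r>0$, the Cauchy–Schwarz inequality and scaling give

$$\mathrm E(r-\|S\|^2)_+\le4e^{\delta/2}\Big(\frac r{d+4}\Big)^{(d+4)/4}\le4\exp\Big(\frac\delta2+\frac{r-d}4-1\Big).$$

Thus $V=(d-\|S\|^2)/4-\delta/2+1$ satisfies $\mathrm E(V-s)_+\le e^{-s}$ for all real $s$. For $0<\theta<1$ it follows that

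$$\mathrm Ee^{\theta V}\le1+\theta\,\mathrm EV_++\theta^2\int_0^\infty e^{\theta s}\,\mathrm E(V-s)_+\,ds\le\frac1{1-\theta}.$$

Under the coupling, $V$ has mean $1+x$, where $x=(\kappa-\delta)/2$. The Donsker–Varadhan inequality gives

$$\theta(1+x)\le J-\log(1-\theta).$$

The choice $\theta=2/3$ yields the first inequality in (6), because $3\log3-2<1.3$. The second is trivial if $x\le0$. If $x>0$, the choice $\theta=x/(1+x)$ yields $x-\log(1+x)\le J$. The left side increases in $x$, and at $x=J+\sqrt{2J}$ it is at least $J$, since $e^s\ge1+s+s^2/2$ for $s\ge 0$. Hence $x\le J+\sqrt{2J}$. ∎

The next lemma is the main step. When $w$ is small, it produces a correlation of order $\tau T$ at an information cost only about $\tau$ times as large.

**Lemma 2.** *In the standard position, for every $\tau\in(0,1)$ there is a coupling with*

$$J\le\frac\tau{1-\tau}\Big(\kappa+\frac{w^2}2\Big),\qquad\kappa\ge(\tau-\tau^3)\big(T-w\sqrt T\big)-\frac{\tau^2+\tau^3}4\,w^2 .\tag{7}$$

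**Proof.** Realize a standard normal vector $G$ jointly with $(X,Y)$ so that $\|S-G\|_2=w$. Put $\zeta=\sqrt\tau\,G+\sqrt{1-\tau}\,N$, where $N$ is standard normal and independent of $(X,Y,G)$. Choose $X'$ and $Y'$ conditionally independent given $\zeta$, with

$$(X',\zeta)\overset d=(X,\zeta),\qquad(Y',-\zeta)\overset d=(Y,\zeta).$$

This is possible because $\zeta$ is symmetric.

*The information.* Put $I_0=I(G;\zeta)=-\frac d2\log(1-\tau)$. By conditional independence,

$$J=I(X;\zeta)+I(Y;\zeta)-I(X',Y';\zeta).$$

Since $X$ and $Y$ are independent, $I(X;\zeta)+I(Y;\zeta)\le I(X,Y;\zeta)\le I_0$.

Compare the conditional law of $\zeta$ given $(X',Y')$ with the normal law having mean $\sqrt\tau(X'-Y')$ and covariance matrix $(1-\tau)I_d$. Nonnegativity of relative entropy gives

$$I(X',Y';\zeta)\ge I_0+\frac d2-\frac{\|\zeta-\sqrt\tau(X'-Y')\|_2^2}{2(1-\tau)}.$$

We have $\langle\zeta,X'-Y'\rangle=\langle\zeta,S\rangle$ and $\|X'-Y'\|_2^2=\|S\|_2^2+2\kappa$. The numerator therefore equals

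$$\|\zeta-\sqrt\tau S\|_2^2+2\tau\kappa=(1-\tau)d+\tau w^2+2\tau\kappa .$$

This proves the first inequality in (7).

*The correlation.* Let $X^{(k)}$ be the component of degree $k$ in the Hermite expansion of $\mathrm E(X\mid G)$. Use the same notation for $Y$, $S$ and $U=X-Y$. By Mehler's formula and the parity of Hermite polynomials,

$$\kappa=-\sum_{k\ge1}(-\tau)^k\langle X^{(k)},Y^{(k)}\rangle,\qquad4\langle X^{(k)},Y^{(k)}\rangle=\|S^{(k)}\|_2^2-\|U^{(k)}\|_2^2 .$$

Put $m=\langle X^{(1)},Y^{(1)}\rangle$. The vector $S^{(1)}$ is the best approximation of $S$ by a linear function of $G$, and $\|S\|_2^2=\|U\|_2^2=d$. Therefore

$$\sum_{k\ge2}\|S^{(k)}\|_2^2\le d-\|S^{(1)}\|_2^2\le w^2,\qquad\sum_{k\ge2}\|U^{(k)}\|_2^2\le d-\|U^{(1)}\|_2^2\le w^2+4m .$$

Apply the first estimate to even $k$ and the second to odd $k\ge3$. This gives

$$\kappa\ge\tau m-\frac{\tau^2}4w^2-\frac{\tau^3}4(w^2+4m).$$

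It remains to show that $m\ge T-w\sqrt T$. In the Hilbert space of square integrable scalar random variables, let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the spans of the coordinates of $G$ and of $S$, respectively. Let

$$\Lambda=\frac12\sum_{j=1}^d(X_j\otimes Y_j+Y_j\otimes X_j),$$

where $X_j$ and $Y_j$ are the coordinates of $X$ and $Y$. Then $\mathrm{tr}\,\Pi\Lambda=m$ and $\mathrm{tr}\,\Pi_0\Lambda=\langle AS,BS\rangle=T$. The Hilbert–Schmidt norms satisfy

$$\|\Lambda\|_{HS}^2=\tfrac12\mathrm{tr}AB=\tfrac12T,\qquad\|\Pi-\Pi_0\|_{HS}^2=2\big(d-\|S^{(1)}\|_2^2\big)\le2w^2 .$$

Hence $|m-T|\le w\sqrt T$. ∎

**Proof of Theorem 1.** (a) We know that $\delta\ge0$. Lemma 2 with $\tau=1/8$ and the first inequality in (6) give

$$\delta\ge\frac47\kappa-\frac3{14}w^2-1.3\ge\frac9{128}\big(T-w\sqrt T\big)-0.22\,w^2-1.3 .$$

Suppose that $\delta<T/32-2$. By (5), $w\le\sqrt T/4+1$ and $w^2\le T/16+\sqrt T/2-3$. Substitution yields

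$$\delta-(T/32-2)\ge0.0077\,T-0.181\sqrt T+1.36 .$$

The right side is positive, since its discriminant as a quadratic in $\sqrt T$ is negative. This contradiction proves the bound for $\Delta$, and (4) follows from (2).

(b) Take the Epanechnikov density with covariance matrix $A$. Then $R(f*K_H)\le R(f)=c_d|A|^{-1/2}$, so $\Delta\le-\frac12\sum\log(1-\lambda_j)$. As all $\lambda_j\le1/2$, this is at most $(2\log2)T\le3T/2$.

(c) Given $c>c_d$, choose $f$ satisfying (i), with covariance matrix $A$ and $R(f)<c|A|^{-1/2}$. As $H\to0$, we have $\mathrm{AMISE}-\mathrm{MISE}\to R(f)/n$ and $A+B\to A$. ∎

## 3. Some special cases

Let $Z$ be the random vector for which $\Sigma_K^{1/2}Z$ has density $K$. Consider the following concentration condition.

(iii) There is $L\ge1$ such that $\mathrm E\exp\{s(F(Z)-\mathrm EF(Z))\}\le\exp(L^2s^2/2)$ for all real $s$ and all convex 1-Lipschitz functions $F$.

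By standard concentration inequalities (Ledoux, 2001), the usual kernels satisfy (iii) with $L$ independent of $d$. For the normal kernel, $L=1$. The kernels proportional to $(1-\|x\|^2)^j$ on the unit ball, $j=0,1,2,\dots$, are marginals of uniform laws on spheres, and one can take $L=2$. Products of a fixed compactly supported univariate kernel are covered by Talagrand's inequality for convex functions.

Put $b=\sum\lambda_j$ and $\lambda=\max\lambda_j$, so that $(1-\lambda)b\le T\le b$.

**Theorem 2.** *Assume* (i), (ii), (iii), *and let $\varepsilon=L\lambda^{1/4}\le1/2$. Then, in every dimension,*

$$|\Delta-b/4|\le5\varepsilon b+2\sqrt b .$$

**Proof.** In the standard position $Y=MZ$, where $MM^T=B$. Note that $\lambda\le\varepsilon^4\le1/16$. By (iii), $\mathrm Ee^{y^TY}\le\exp(L^2y^TBy/2)$ for every $y$. Let $Y^\circ$ be an independent copy of $Y$, and let $N$ be an independent standard normal vector.

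*Lower bound.* Put $\zeta=N-Y/2$ and $\mu=\mathrm E(Y\mid\zeta)$. Then $I(Y;\zeta)\le\frac12\log|I_d+B/4|\le b/8$. We first show that $\mu$ is small. Since $\varepsilon^4=L^4\lambda$,

$$\mathrm E\,e^{Y^TY^\circ/\varepsilon^2}\le\mathrm E\,e^{\|Y\|^2/(2L^2)}=\mathrm E\,e^{N^TY/L}\le\mathrm E\,e^{N^TBN/2}=\prod(1-\lambda_j)^{-1/2}\le e^b .$$

Let $Y^*$ be a conditionally independent copy of $Y$ given $\zeta$. Then $\langle Y,Y^*\rangle=\|\mu\|_2^2$ and $I(Y;Y^*)\le b/8$. The Donsker–Varadhan inequality gives $\|\mu\|_2^2\le9\varepsilon^2b/8$, so $\|\mu\|_2\le2\varepsilon\sqrt b$.

We may assume that $\delta\le b/4$. Passing from $X$ to $S$, then to $N$, then to $\zeta$, and using (5), we find

$$W(X,\zeta)\le\sqrt b+w+\tfrac12\sqrt b\le\tfrac52\sqrt b+1 .$$

Let $X'$ have the law of $X$, be optimally coupled with $\zeta$, and be conditionally independent of $Y$ given $\zeta$. The coupling $(X',Y)$ has $J\le b/8$ and

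$$\kappa=b/2-\langle X'-\zeta,\mu\rangle\ge b/2-5\varepsilon b-\sqrt b .$$

The second inequality in (6) gives $\delta\ge b/4-5\varepsilon b-2\sqrt b$.

*Upper bound.* By the inequality between the arithmetic and geometric means,

$$q_d(y-x/2)\,q_d(y+x/2)\le(c_d/4)^2\big(d+4-\|x\|^2/4-\|y\|^2\big)_+^2 .$$

Integration in $y$ gives

$$(q_d*q_d)(x)\le c_d\Big(1-\frac{\|x\|^2}{4(d+4)}\Big)_+^{(d+4)/2}\le c_d\,e^{-\|x\|^2/8}.$$

Let $f$ be the Epanechnikov density with covariance matrix $A=I_d-B$, and put $F=\|Y-Y^\circ\|$. Then

$$R(p)=\mathrm E(f*f)(Y-Y^\circ)\le c_d|A|^{-1/2}\,\mathrm Ee^{-F^2/8}.$$

Put $a=\mathrm EF$. Applying (iii) to the two independent vectors in turn gives $\mathrm Ee^{s(F-a)}\le\exp(L^2\lambda s^2)$. In particular $\mathrm{Var}F\le2L^2\lambda$, so $2b-2L^2\lambda\le a^2\le2b$. Since $F^2\ge a^2+2a(F-a)$ and $L^2\lambda=\varepsilon^2\sqrt\lambda\le\varepsilon\min\{1,\sqrt b\}$,

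$$\log\mathrm Ee^{-F^2/8}\le-\frac{a^2}8+\frac{L^2\lambda a^2}{16}\le-\frac b4+\sqrt b+\varepsilon b .$$

Finally, $-\frac12\log|A|\le(1+\lambda)b/2\le b/2+\varepsilon b$. Thus $\Delta\le b/4+2\varepsilon b+\sqrt b$. ∎

**Corollary.** *Let $d$, $A$, $K$ and $H$ vary so that* (iii) *holds with bounded $L$, while $\lambda\to0$ and $b\to\infty$. Then*

$$\inf_fR(f*K_H)=\frac{c_d\,e^{o(b)}}{|A+\frac12B|^{1/2}} .$$

This follows because $\frac12\log(|A+B|/|A+\frac12B|)=b/4+O(\lambda b)$. In this regime, exactly half of the covariance of the scaled kernel belongs in the determinant.

For spherical kernels the bandwidth need not be small. Given $\sigma,h>0$, define $\rho>0$, $z\in(0,1)$ and $v$ by

$$\sigma^2=\rho^2(1-z^2),\qquad h^2=\rho^2z(2-z),\qquad v=\rho^2\Big(1+\frac{z(1-z)}2\Big)^2 .\tag{8}$$

The solution is unique, since $z(2-z)/(1-z^2)$ increases from $0$ to $\infty$. As $h/\sigma\to0$ we have $v=\sigma^2+h^2/2+O(h^4/\sigma^2)$. For $h=\sigma$ we have $v=27\sigma^2/16$.

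**Theorem 3.** *Assume* (i) *and* (ii), *and let $d\ge2$, $A=\sigma^2I_d$ and $B=h^2I_d$. For every spherically symmetric kernel,*

$$\inf_fR(f*K_H)\ge\frac{c_d\,v^{-d/2}}{8(d+1)^6}.$$

*For $K=q_d$ the infimum is at most $Cd^{3/2}c_d\,v^{-d/2}$, where $C$ is an absolute constant.*

**Proof.** Let $X$ and $Y$ be independent with densities $f$ and $K_H$, and assume without loss of generality that $\mathrm EX=0$. Put $u_0=(\sigma^2+h^2-\rho^2)/(2\sigma h)$. From (8), $0<u_0<1$ and $1-u_0^2=\rho/\sqrt v$.

The variables $\|X\|$, $\|Y\|$ and $u=-X^TY/(\|X\|\,\|Y\|)$ are independent, and $u$ is distributed as a coordinate of a uniform point on the unit sphere. By Markov's inequality, each of the events

$$\|X\|^2\le(d+1)\sigma^2,\qquad\|Y\|^2\le(d+1)h^2$$

has probability at least $1/(d+1)$. The area of a spherical cap is at least that of its base, and $\omega_d\le2\omega_{d-1}$. Hence $\mathrm P(u\ge u_0)\ge(1-u_0^2)^{d/2}/(2d)$.

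The convex function $r^2+s^2-2u_0rs$ takes the values $0,\sigma^2,h^2,\rho^2$ at the corners of $[0,\sigma]\times[0,h]$. By (8), the largest of these is $\rho^2$. So on the intersection of the three events, $X+Y$ lies in the centred ball of radius $\rho\sqrt{d+1}$, whose volume is at most $2\rho^d/c_d$. The Cauchy–Schwarz inequality gives

$$R(f*K_H)\ge\frac{c_d}{2\rho^d}\cdot\frac{(1-u_0^2)^d}{4d^2(d+1)^4},$$

which proves the lower bound.

For the upper bound, let both $f$ and $K_H$ be Epanechnikov densities. If $1/2\le\alpha\le1$, the inequality $t_+\le(2/\alpha)e^{\alpha t/2-1}$ gives

$$q_d(x)\le e\,c_d\exp\{\alpha(d-\|x\|^2)/2\}.$$

Use this with $\alpha=(1+z)/2$ for $f$, and with $\beta=(2-z)/2$ in place of $\alpha$ for $K_H$. We have

$$\alpha+\beta=3/2,\qquad\sigma^2/\alpha+h^2/\beta=2\rho^2,\qquad2\alpha\beta\rho=\sqrt v .$$

Convolving the two normal majorants, we obtain

$$R(f*K_H)\le e^4c_d^4\,e^{3d/2}\frac{(2\pi)^{2d}}{(\alpha\beta)^d}(8\pi\rho^2)^{-d/2}=e^4\big[c_d(2\pi e)^{d/2}\big]^3c_d\,v^{-d/2}.\tag{9}$$

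By Stirling's formula, $c_d(2\pi e)^{d/2}$ is of exact order $\sqrt d$. ∎

## 4. Examples

**#1. Small dimensions.** The ratio of $c_d$ to the constant $2^{-d/2}C(d)$ in (1) is

$$2^{3d/2}(d+2)^2\,\Gamma(d/2+1)^2\,(d+4)^{-d/2-1}.$$

It is about $1.79$ for $d=1$, exactly $32/9$ for $d=2$, and about $9000$ for $d=10$. By Theorem 1, this is precisely the factor by which that constant can be increased.

**#2. Equal covariances.** Let $A=B=\sigma^2I_d$. This is the limit of the normal reference bandwidth $h=\sigma\{4/((d+2)n)\}^{1/(d+4)}$ when $d\to\infty$ and $\log n=o(d)$. Theorem 1 gives $\Delta\ge d/128-2$ for every kernel. By Theorem 3, the least value over spherical kernels is

$$\tfrac d2\log\tfrac{32}{27}+O(\log d).$$

The rate $(16/27)^{d/2}$ that (9) gives in this case is familiar from the sharp Young inequality (Beckner, 1975).

**#3. A kernel that smooths one block of coordinates at a time.** Let $d=mk$ with $m,k\ge2$, and divide the coordinates into $m$ blocks of size $k$. Let $K_j$ be the product, over the blocks, of Epanechnikov densities with covariance matrix $I_k$ on block $j$ and $m^{-2}I_k$ on the others. Put

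$$K=\frac1m\sum_{j=1}^mK_j,\qquad H=A=I_d .$$

The kernel $K$ is symmetric, bounded and compactly supported, and $B=h^2I_d$ with $h^2=1/m+(m-1)/m^3$.

Let $f$ be the product of $m$ copies of $q_k$. The functional $R$ is convex and does not increase under convolution with a density. Together with (9), this gives

$$R(f*K)\le R(f*K_1)\le R(q_k*q_k)\,c_k^{m-1}\le Ck^{3/2}c_k^m\,(16/27)^{k/2}.$$

Since $\log(c_k^m/c_d)=O(m\log d)$,

$$\Delta\le\frac d2\log(1+h^2)-\frac k2\log\frac{27}{16}+O(m\log d).$$

Here $T=dh^2/(1+h^2)^2$, and therefore

$$\limsup_{m\to\infty}\ \limsup_{k\to\infty}\ \frac\Delta T\le\frac12\Big(1-\log\frac{27}{16}\Big)=0.2383\ldots<\frac14 .$$

Thus the Corollary fails without a bound on $L$, and the lower bound of Theorem 3 fails without spherical symmetry.

## 5. Conclusions

In an inequality of the form (1), the best constant is $c_d$. When $T$ is large, the form itself loses a factor exponential in $T$, for every kernel. The supremum of the numbers $c$ for which $\Delta\ge cT-O(1)$ holds uniformly in $d$, $A$, $K$ and $H$ lies between $1/32$ and $0.2384$. We have not determined it. For the usual kernels, small bandwidths and large $T$, the corresponding constant is exactly $1/4$.

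Two restrictions should be kept in mind. The gain over $c_d$ proved here is a high-dimensional effect, since the extra factor in (4) exceeds one only for $T>64$. Also, apart from Theorem 1(c), the optimality statements concern the integrated variance. The bound for the squared bias used in (2) has slack of its own, which can exceed the whole correction term and is not studied here.

## References

Bai Y., Wu X. and Özgür A. (2020). Information constrained optimal transport: from Talagrand, to Marton, to Cover. arXiv:2008.10249.

Beckner W. (1975). Inequalities in Fourier analysis. *Ann. Math.*, Vol. 102, 159–182.

Bobkov S.G. and Chistyakov G.P. (2015). Entropy power inequality for the Rényi entropy. *IEEE Trans. Inform. Theory*, Vol. 61, 708–714.

Chakrabarti A. and Regev O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, Vol. 41, 1299–1317.

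Cordero-Erausquin D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, Vol. 161, 257–269.

Costa J., Hero A. and Vignat C. (2003). On solutions to multivariate maximum α-entropy problems. *Lecture Notes in Comput. Sci.*, Vol. 2683, 211–226.

Glad I.K., Hjort N.L. and Ushakov N.G. (2007). Mean-squared error of kernel estimators for finite values of the sample size. *J. Math. Sci.*, Vol. 146, 5977–5983.

Hjort N.L. and Ushakov N.G. (2026). Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815 (report dated 1999).

Johnson O. and Vignat C. (2007). Some results concerning maximum Rényi entropy distributions. *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 43, 339–351.

Ledoux M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

Liu J. (2023). From soft-minoration to information-constrained optimal transport and spiked tensor models. arXiv:2305.08063.

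McCann R.J. (1997). A convexity principle for interacting gases. *Adv. Math.*, Vol. 128, 153–179.

Ushakov N. and Ushakov V. (2009). Some inequalities for the mean integrated squared error of multivariate kernel density estimators. Preprint Statistics No. 5/2009, Norwegian University of Science and Technology, Trondheim.

Zou J., Chen J., Özgür A. and Wang J. (2026). A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.
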